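\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\HZ}{\textnormal{\textsf{HZ}}}
\newcommand{\VT}{\textnormal{\textsf{VT}}}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\Yhz}{\widehat{Y}^{\mathrm{hz}}_{NT}(0)}
\newcommand{\Yvt}{\widehat{Y}^{\mathrm{vt}}_{NT}(0)}
\newcommand{\Ydr}{\widehat{Y}^{\mathrm{dr}}_{NT}(0)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\question}{\begin{center}\fbox{\parbox{0.9\linewidth}{\centering
\textbf{Q:} ``Can one see that the two predictions agree without solving either regression?''}}\end{center}}
\DeclareMathOperator*{\argmin}{argmin}

\title{One Root, Read Twice: A Short Proof that Horizontal and Vertical Regressions Agree}
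\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A missing outcome in a panel can be predicted by (i) horizontal regression, which weights earlier periods, or (ii) vertical regression, which weights other units.
Shen, Ding, Sekhon, and Yu proved that the two predictions coincide for minimum-norm least squares, principal component regression, and ridge regression.
Their proof solves each pair of regressions and compares the solutions.
We show that neither regression has to be solved: both predictions are one product $p'Mq$, bracketed in two ways.
The argument treats the three estimators at once, for data of any shape and rank, and uses no inverse, pseudoinverse, diagonalization, or limit.
One substitution into the same product gives the spectral formulas of the original theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

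To measure what terrorism cost the Basque economy, \citet{ag} needed the output that the region would have produced in peace.
They estimated it by weighting other Spanish regions.
Another analyst might have weighted the region's own past.
Regressions of these two kinds are called vertical (\VT) and horizontal (\HZ), respectively \citep{athey}.
They have different responses, and their coefficients generally have different dimensions.

Nevertheless, the main theorem of \citet[Theorem~1]{sdsy} states that they give the same prediction under minimum-norm ordinary least squares (OLS), principal component regression (PCR), and ridge regression.
The proof computes the coefficients for each method and matches them through identities for inverses and pseudoinverses.
This raises a question.

\question

\noindent\textbf{Contribution.}
One can.
With $X$ the design matrix and $\lambda\ge0$ the ridge penalty, write the \HZ\ coefficients as $X'p$ and the \VT\ coefficients as $Xq$.
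The two first-order conditions then involve a single matrix, $M=XX'X+\lambda X$, and the equality of the predictions becomes
\[
p'(Mq)=(p'M)q .
\]
This yields a proof of the whole theorem, closed forms included, with no auxiliary lemma.
The theorem is due to the earlier authors, and our contribution is the argument.
We also give short proofs of their companion results on asymmetric and doubly robust estimators.

\smallskip
\noindent\textbf{Organization.}
Section~\ref{sec:setup} fixes the setting.
Section~\ref{sec:est} states the results and compares the argument with earlier ones, and Section~\ref{sec:conc} concludes.
Appendix~\ref{sec:proofs} contains the complete proofs.

\smallskip
\noindent\textbf{Notation.}
A prime denotes transposition, and $\ip{a}{b}=a'b$.
We write $I$ for an identity matrix, $\mathbf 1$ for a vector of ones, and $e_i$ for the $i$th coordinate vector.

\section{The Panel Data Framework}\label{sec:setup}

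There are $N_0$ control units and $T_0$ pretreatment periods.
Unit $N$ is treated in period $T$, and the target is its untreated outcome $Y_{NT}(0)$.
Three blocks of data are used: the pretreatment outcomes of the controls, $Y_0\in\Rb^{N_0\times T_0}$; their outcomes in period $T$, $y_T\in\Rb^{N_0}$; and the pretreatment outcomes of the treated unit, $y_N\in\Rb^{T_0}$.
All three are arbitrary.

\HZ\ regression fits $y_T$ on $Y_0$ to obtain $\ha\in\Rb^{T_0}$, while \VT\ regression fits $y_N$ on $Y_0'$ to obtain $\hb\in\Rb^{N_0}$.
Their predictions are
\[
\Yhz=\ip{y_N}{\ha}\qquad\text{and}\qquad \Yvt=\ip{y_T}{\hb}.
\]

\section{Point Estimation}\label{sec:est}

\question

To define PCR and state the closed forms, fix a singular value decomposition $Y_0=\sum_{\ell=1}^R s_\ell u_\ell v_\ell'$, where $s_1\ge\dots\ge s_R>0$ and each of the families $(u_\ell)$ and $(v_\ell)$ is orthonormal.
For $k\le R$, the rank $k$ truncation and its pseudoinverse are
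\begin{equation}\label{eq:svd}
Y_0^{(k)}=\sum_{\ell=1}^k s_\ell u_\ell v_\ell',
\qquad
(Y_0^{(k)})^\dagger=\sum_{\ell=1}^k s_\ell^{-1}v_\ell u_\ell' .
\end{equation}
In particular, $Y_0^{(R)}=Y_0$.

\subsection{Description of Estimation Strategies}

\noindent\textbf{Quadratic penalties.}
For $X\in\Rb^{N_0\times T_0}$ and $\lambda\ge0$, let $\ha$ and $\hb$ be the elements of least $\ell_2$-norm in
\begin{equation}\label{eq:prob}
\argmin_\alpha\ \|y_T-X\alpha\|_2^2+\lambda\|\alpha\|_2^2
\qquad\text{and}\qquad
\argmin_\beta\ \|y_N-X'\beta\|_2^2+\lambda\|\beta\|_2^2 ,
\end{equation}
respectively.\footnote{These are well defined. The first criterion is the squared distance from $(y_T,0)$ to $(X\alpha,\sqrt\lambda\,\alpha)$, a point that ranges over a subspace. Its minimizers therefore form a nonempty affine set, which has a unique shortest element and is a single point if $\lambda>0$. The second criterion has the same form.}
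The three symmetric estimators of \citet{sdsy} are special cases.
\begin{itemize}
\item[] \emph{I: OLS} takes $X=Y_0$ and $\lambda=0$.
\item[] \emph{II: PCR} takes $X=Y_0^{(k)}$ with $k<R$, and $\lambda=0$.
\item[] \emph{III: Ridge regression} takes $X=Y_0$ and $\lambda>0$.
\end{itemize}

\noindent\textbf{Sparse penalties and constraints.}
The remaining estimators take $X=Y_0$ and may return any minimizer.
\begin{itemize}
\item[] \emph{IV--V: Lasso} ($\lambda=0$) and \emph{elastic net} ($\lambda>0$) add $\lambda_1\|\alpha\|_1$ and $\lambda_1\|\beta\|_1$ to the two criteria, with $\lambda_1>0$.
\item[] \emph{VI: Simplex regression} minimizes the criteria in \eqref{eq:prob} over nonnegative vectors whose entries sum to one.
\end{itemize}

\subsection{Classification Results}

\noindent\textbf{I: Symmetric class.}
We begin with the main theorem, in its original strength.

\begin{theorem}[Theorem 1 of \citealp{sdsy}]\label{thm:main}
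For all $(Y_0,y_N,y_T)$, the following hold.

\noindent(i) For minimum-norm OLS,
\[
\Yhz=\Yvt=\ip{y_N}{Y_0^\dagger y_T}=\sum_{\ell=1}^R\frac1{s_\ell}\ip{y_N}{v_\ell}\ip{u_\ell}{y_T}.
\]
(ii) For PCR with a common $k<R$,
\[
\Yhz=\Yvt=\ip{y_N}{(Y_0^{(k)})^\dagger y_T}=\sum_{\ell=1}^k\frac1{s_\ell}\ip{y_N}{v_\ell}\ip{u_\ell}{y_T}.
\]
(iii) For ridge regression with a common $\lambda>0$,
\[
\Yhz=\Yvt=\ip{y_N}{(Y_0'Y_0+\lambda I)^{-1}Y_0'y_T}=\sum_{\ell=1}^R\frac{s_\ell}{s_\ell^2+\lambda}\ip{y_N}{v_\ell}\ip{u_\ell}{y_T}.
\]
\end{theorem}

Theorem~\ref{thm:main} has relatives outside panel data.
\citet{tresp} had already reported that row and column regressions give identical predictions.\footnote{We know this report from its abstract only, so its proof is not part of the comparison below.}
Regression is also known to agree with $\ell_2$ balancing weights; see \citet[Appendix~A.4]{bdfo} for a review.
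\citet[Theorem~1 and Lemma~2]{rs} extend that agreement to recursive estimators.
For OLS they express the common value as a bilinear form in the Gram matrix, which they assume invertible, and they treat ridge separately.

Our proof starts from two facts: the coefficients satisfy the normal equations, and they lie in the row spaces of their design matrices.
The usual solution formulas are derived from these same facts.
Table~\ref{tab:routes} therefore records what each route needs afterwards.
Its first row is the proof of \citet{sdsy}, with their avoidable detour through general $\ell_p$-penalties removed.
Its next two rows are the shortest alternatives that we know: letting the ridge penalty vanish, and applying the classical singular value expansion of regularized solutions \citep[e.g.,][]{hansen}.

\begin{table}[ht]
\centering
\caption{Further ingredients used to prove $\Yhz=\Yvt$.}
\label{tab:routes}
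\smallskip
\begin{tabularx}{\linewidth}{@{}lX@{}}
\toprule
Route & Ingredients\\
\midrule
Matrix formulas & For $\lambda=0$, the pseudoinverse and the identities $(X'X)^\dagger X'=X^\dagger$ and $(X')^\dagger=(X^\dagger)'$. For $\lambda>0$, two inverses and the push-through identity $(X'X+\lambda I)^{-1}X'=X'(XX'+\lambda I)^{-1}$.\\[3pt]
Vanishing penalty & The case $\lambda>0$ above, and convergence of ridge to the minimum-norm solution.\\[3pt]
Spectral expansion & Existence of the singular value decomposition, and solution of the normal equations in its coordinates.\\[3pt]
This article & Matrix multiplication.\\
\bottomrule
\end{tabularx}
\end{table}

The saving comes from the factorization
\[
X(X'X+\lambda I)=M=(XX'+\lambda I)X .
\]
The push-through identity is obtained from it by inverting both bracketed factors.
That inversion can fail at $\lambda=0$, which is why the first two routes need a second argument.
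Our change of variables makes $M$ itself appear in both normal equations, so nothing is inverted and $\lambda=0$ is an ordinary case.

Both devices in the proof are classical.
The change of variables is the representer argument \citep{shs}.
Evaluating one bilinear form in two orders is the adjoint method of numerical analysis \citep{gp}, and it is also the standard way to show that an estimable function has the same value at every solution of the normal equations \citep[Chapter~4]{rao}.
Moreover, \citet{sdsy} deduce from their formulas that the OLS prediction equals $\ip{\ha}{Y_0'\hb}$, which is our $p'Mq$ in that case.
We have not seen the two devices combined into one proof for all $\lambda\ge0$ and all ranks.

\medskip
\noindent\textbf{II: Asymmetric class.}
Theorem~2 of \citet{sdsy} says that the equality can fail for the other three estimators.
A direct example shows that it does so for every nonzero $Y_0$, with no uniqueness assumption.

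\begin{theorem}\label{thm:asym}
Fix $Y_0\neq0$ and any penalty parameters for lasso, elastic net, or simplex regression.
There exist $(y_N,y_T)$ such that $\Yhz=0<\Yvt$ for every choice of minimizers.
\end{theorem}

\subsection{Doubly Robust Estimators}

As \citet{sdsy} explain, synthetic difference-in-differences \citep{sdid} and augmented synthetic controls with a linear outcome model \citep{asc} both predict
\[
\Ydr=\ip{y_N}{\ha}+\ip{y_T}{\hb}-\ip{\hb}{Y_0\ha}.
\]
For OLS and PCR, each of the three inner products is $p'Mq$.

\begin{cor}[Corollary 1 of \citealp{sdsy}]\label{cor:dr}
For minimum-norm OLS, and for PCR with a common $k$, we have $\Ydr=\Yhz=\Yvt$.
\end{cor}

\subsection{Discussion}

\begin{remark}[Extent of the Simplification]
The earlier proofs are already short.
What we remove is the machinery behind the equality $\Yhz=\Yvt$, together with the division into cases.
The sums in Theorem~\ref{thm:main} are stated in terms of singular vectors, so the last step of the proof must use them.
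That step is a single substitution, comparable in effort to the textbook spectral calculation.
\end{remark}

\begin{remark}[Inference]
We do not reprove the limit theorems of \citet{sdsy}.
The one for their mixed model needs an additional hypothesis as stated in the 2022 preprint (Theorem~3(iii), made precise in Appendix~A there).
To see this, take $N_0=T_0=n$, $Y_0=Y_0^\dagger=\mathbf 1\mathbf 1'/n$, zero true coefficients, and independent standard normal errors.
Their Lyapunov condition reduces to $n^{-2}=o(1)$ and so holds.
Yet for every $n$ the standardized prediction is $(\mathbf 1'y_N/\sqrt n)(\mathbf 1'y_T/\sqrt n)$, a product of two independent standard normals, which is not normal.
We have not checked the corresponding statement in the journal version.
Point estimation is unaffected.
\end{remark}

\section{Conclusion}\label{sec:conc}

Under a quadratic penalty or a minimum-norm rule, \HZ\ and \VT\ regression reduce to a left and a right linear system for the same matrix.
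Their predictions agree because matrix multiplication is associative.
The shape of the panel, its rank, and the positivity of the penalty play no part.

\appendix
\section{Proofs for Point Estimation}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Equality.}
Consider \eqref{eq:prob} with any $X$ and any $\lambda\ge0$, and put $M=XX'X+\lambda X$.
If $\ha$ were outside the row space of $X$, projecting it orthogonally onto that space would shorten it without changing $X\ha$, contrary to its definition.
Hence $\ha=X'p$ for some $p$, and likewise $\hb=Xq$ for some $q$.
Setting the gradients in \eqref{eq:prob} to zero gives
\begin{equation}\label{eq:normal}
y_T'X=\ha'(X'X+\lambda I)=p'M,
\qquad
Xy_N=(XX'+\lambda I)\hb=Mq .
\end{equation}
Therefore
\begin{equation}\label{eq:chain}
\ip{y_N}{\ha}=p'Xy_N=p'Mq=y_T'Xq=\ip{y_T}{\hb}.
\end{equation}

\noindent\emph{Closed forms.}
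Let $X=Y_0^{(k)}$, with $k=R$ for OLS and ridge.
The first three equalities in \eqref{eq:chain} hold for every solution $q$ of $Mq=Xy_N$.
Since $Mv_\ell=(s_\ell^2+\lambda)s_\ell u_\ell$ for $\ell\le k$, one solution is $\sum_{\ell\le k}\ip{y_N}{v_\ell}\,v_\ell/(s_\ell^2+\lambda)$.
Substituting it into $y_T'Xq$ gives
\[
\ip{y_N}{\ha}=\sum_{\ell=1}^k\frac{s_\ell}{s_\ell^2+\lambda}\ip{y_N}{v_\ell}\ip{u_\ell}{y_T},
\]
which covers all three sums.
For $\lambda=0$ this is $\ip{y_N}{X^\dagger y_T}$ by the definition \eqref{eq:svd}.
For $\lambda>0$ the matrix $X'X+\lambda I$ is positive definite, and \eqref{eq:normal} reads $\ha=(X'X+\lambda I)^{-1}X'y_T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:asym}}

\begin{proof}
For simplex regression, take $y_N=0$, as \citet{sdsy} do, and $y_T=\mathbf 1$.
The predictions are $0$ and $1$.

For lasso and elastic net, we use the familiar threshold below which an $\ell_1$-penalized fit vanishes.
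A minimizer does at least as well as the zero vector.
Expanding the squares and dropping nonnegative terms gives
\begin{equation}\label{eq:l1}
\lambda_1\|\ha\|_1\le2\ip{Y_0'y_T}{\ha},
\qquad
\lambda_1\|\hb\|_1\le2\ip{Y_0y_N}{\hb}.
\end{equation}
Since $Y_0\ne0$, we can choose $y_N$ and $i$ with $2(Y_0y_N)_i>\lambda_1$.
Along $\beta=te_i$, the \VT\ criterion has right derivative $\lambda_1-2(Y_0y_N)_i<0$ at $t=0$.
Thus every minimizer $\hb$ is nonzero, and $\ip{Y_0y_N}{\hb}>0$ by \eqref{eq:l1}.
Now take $y_T=\varepsilon Y_0y_N$, with $\varepsilon>0$ so small that $2\|Y_0'y_T\|_\infty<\lambda_1$.
Then \eqref{eq:l1} forces $\ha=0$, while $\ip{y_T}{\hb}>0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:dr}}

\begin{proof}
Here $\lambda=0$ and $X=Y_0^{(k)}$ with $k\le R$.
The vector $\ha=X'p$ lies in the span of $v_1,\dots,v_k$, on which $Y_0$ and $X$ agree.
Hence $\ip{\hb}{Y_0\ha}=\ip{Xq}{XX'p}=p'Mq$, and \eqref{eq:chain} gives the claim.
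\end{proof}

\end{document}
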